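# The Number of Counterexamples Needed to Solve Safety Games over Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds it takes to learn a winning set of a safety game in the framework of Neider and Topcu. For every finite class of candidate sets, the optimum is, up to one round, the length of a longest chain of unions of candidates that share a word. For DFAs with $n$ states over $k\ge2$ letters, the optimum is $\beta_k^n\,n^{(k-1)n+O(1)}$ for an explicit constant $\beta_k$. Up to a polynomial factor, this is the number of all transition structures. The SAT learner of Neider and Topcu can need $2^n/\mathrm{poly}(n)$ times as many rounds, but a simple rule for choosing final states makes it optimal up to a polynomial factor. Our general lower bound survives randomization and a teacher who reveals all counterexamples at once. If the system has at most $\Delta$ moves at each vertex, however, such a teacher makes $O(\Delta n\log n)$ rounds sufficient.

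## I. Introduction

We study the cost of solving a safety game by learning. In the framework of Neider and Topcu [1], a learner who does not see the game conjectures a winning set in the form of a DFA, and a teacher either accepts it or returns a counterexample. The distinctive counterexamples are *existential implications*, which say that a set containing a given vertex must contain one of its successors. The attraction of the method is that its cost should be governed by the size of a solution, even when the game is infinite.

How does the cost depend on that size? If some winning set has a DFA with $n$ states, the termination proof in [1] bounds the number of rounds by the number of all such DFAs. Blind enumeration has the same guarantee. With ordinary positive and negative counterexamples, in contrast, the halving algorithm needs only $O(n\log n)$ rounds [2]. We ask where the truth lies, and which learner attains it.

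First, we answer this question for every finite class of candidate sets. Up to one round, it is optimal to conjecture the union of all candidates that have not yet been refuted (Theorem 1).

Second, we evaluate the optimum for DFAs. Up to a polynomial factor, it equals the number of transition structures with $n$ states (Theorem 2). Thus, in the worst case, counterexamples spare the learner the search for the final states but not the search for the transitions. The SAT learner of [1] can miss this saving (Theorem 3). It obtains the saving if it always makes as many states final as possible.

Third, we ask whether a better teacher helps. The generic teacher of [1] computes an automaton for all vertices that fail a check, and then reports only one. Reporting all of them does not help in general, even on games of size $O(n^2)$. Bounding the out-degree does not help either (Theorem 4). The two changes together reduce the number of rounds to a polynomial (Theorem 5).

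*Related Work.* The framework of [1] extends ICE learning, whose inventors already ruled out polynomial-time learning for a class of data automata [3]. The closest lower bounds are those of Feldman, Immerman, Sagiv, and Shoham [4], who show that inferring propositional invariants takes exponentially many queries. These results concern particular classes, and do not determine the optimum up to a polynomial factor. Angluin's lower bound for DFAs [5] restricts the size of conjectures, which ours does not.

Counterexamples for games become Horn constraints [6] after complementation. Neider and Markgraf [7] use this to obtain convergent learners. Markgraf et al. [8] need at most $n$ conjectures if the largest winning set has an $n$-state DFA, but their teacher also answers membership queries about that set. Stan, Pommellet, and Jacquot [9] combine implications with incomplete membership answers.

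The learner in Theorem 1 is the dual of the closure algorithm [10] and of Houdini [11], and bounding its rounds by a chain length is a standard idea. What is new there is that no learner does better, for any class. Our count for DFAs builds on the enumeration of automata [12], [13]. It also uses exploration and first-moment arguments of the kind applied in [14], [15] to automata with randomly labeled states.

## II. Rational Safety Games and Their Teachers

This section recalls the setting of [1] and fixes our measure of cost. Throughout, $\Sigma$ is a fixed ordered alphabet of $k\ge2$ letters, whose first two letters are $a$ and $b$. Constants may depend on $k$.

*a) Safety Games:* A *rational safety game* consists of disjoint nonempty regular sets $V_0,V_1\subseteq\Sigma^*$ of vertices of Player 0 and Player 1, an edge relation $E$ on $V=V_0\cup V_1$ defined by a finite transducer, and regular sets $I\subseteq F\subseteq V$ of initial and safe vertices. Its *size* is the total number of states of these automata. We write $E(u)$ for the set of successors of $u$.

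**Definition 1.** *A counterexample to a language $H$ is one of the following:*

1. *a positive counterexample $u\in I\setminus H$;*
2. *a negative counterexample $u\in H\setminus F$;*
3. *an existential implication $(u,E(u))$ with $u\in H\cap V_0$ and $E(u)\cap H=\emptyset$;*
4. *a universal implication $(u,E(u))$ with $u\in H\cap V_1$ and $E(u)\not\subseteq H$.*

*A language without counterexamples is a winning set.*

A language $L$ is *consistent* with a counterexample if the latter is not a counterexample to $L$. The following is immediate in each of the four cases.

**Observation 1.** *A union of one or more languages that are consistent with a counterexample is consistent with it.*

*b) Teachers and Learners:* In each *round*, the learner conjectures a regular language, given by a DFA of any size. A *teacher* answers "yes" if it is a winning set, and otherwise returns some counterexample. The *canonical teacher* returns one of the first possible type, with $u$ least in length-lexicographic order.

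We also consider the stronger *verbose teacher*, who returns all counterexamples. This answer is a finite object, consisting of four regular sets and the restriction of $E$ to the last two. It determines the answer of the canonical teacher.

The *SAT learner* of [1] always conjectures a DFA with the fewest states among those consistent with all counterexamples received. It may choose any such DFA.

**Definition 2.** *Let $\mathcal C$ be a finite class of regular languages, called concepts, at least one of which is nonempty. The round complexity $R(\mathcal C)$ is the least $r$ such that some deterministic learner receives "yes" within $r$ rounds, from every teacher, on every rational safety game that has a winning set in $\mathcal C$.*

The winning set that the learner finds need not belong to $\mathcal C$.

*c) Counting Automata:* DFAs are complete, and $\mathcal D_n$ is the class of languages accepted by DFAs with at most $n$ states. A *transition structure* is a DFA without its set of final states. Let $T(n)$ be the number of transition structures, up to isomorphism, with $n$ states that are all reachable. We use the known estimates
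$$T(n)=\Theta\Bigl(n\,{kn\brace n}\Bigr)=\Theta\bigl(\beta_k^n\,n^{(k-1)n+1/2}\bigr),\qquad \beta_k=\frac{k^k(e^\zeta-1)}{e^{k-1}\zeta^k}. \tag{1}$$
Here the braces denote a Stirling number of the second kind, and $\zeta>0$ solves $\zeta=k(1-e^{-\zeta})$. For instance, $\beta_2\approx2.27$. The first estimate is due to Korshunov [12] and Bassino and Nicaud [13], and the second to Good [16]. In particular, $T(n+1)/T(n)=\Theta(n^{k-1})$.

## III. A Generic Family of Hard Games

We now construct games in which each round tests only one concept.

**Definition 3.** *A staircase of length $N$ in $\mathcal C$ consists of words $x_1,\dots,x_N$ and concepts $C_1,\dots,C_N$ such that $x_j,x_N\in C_j$ for all $j$, and $x_i\notin C_j$ whenever $i<j$.*

The words $x_i$ are necessarily distinct. For each $t\in\{1,\dots,N\}$, a staircase defines the following rational safety game $\mathfrak G_t$.

- Player 0 owns $x_1,\dots,x_N$, and Player 1 owns all other words.
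- There is an edge from $x_i$ to $x_j$ whenever $j<i$. In addition, $x_1$, $x_t$, and all vertices of Player 1 have a loop.
- The only initial vertex is $x_N$. All vertices are safe, except that $x_1$ is unsafe if $t>1$.

**Example 1.** Think of $x_1,\dots,x_N$ as cells in a row. A robot starts in the rightmost cell and has to keep jumping left, towards an unsafe cell. It may rest only in one unknown cell $t$. If the concepts are the intervals $C_j=\{x_j,\dots,x_N\}$, ordinary counterexamples would allow a binary search for $C_t$. In the game, the learner only finds out whether the robot may rest in the leftmost cell of the conjecture.

**Lemma 1.** *The concept $C_t$ is a winning set of $\mathfrak G_t$. Even with the verbose teacher, every deterministic learner needs at least $N$ rounds on some $\mathfrak G_t$, and every randomized learner needs at least $(N+1)/2$ rounds in expectation on some $\mathfrak G_t$.*

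*Proof:* The set $C_t$ contains $x_N$ and no unsafe vertex. If $x_i\in C_t$, then $i\ge t$, so $x_i$ has the successor $x_t\in C_t$. Player 1 can only loop. Hence $C_t$ is winning.

For a conjecture $H$, let $i=i(H)$ be the least index with $x_i\in H$, or $\infty$ if there is none. Every $x_j$ with $j>i$ has the successor $x_i\in H$. Therefore, if $i\ne t$, the counterexamples to $H$ are exactly

- the positive counterexample $x_N$, if $x_N\notin H$;
- the negative counterexample $x_1$, if $i=1$;
- the existential implication $(x_i,\{x_1,\dots,x_{i-1}\})$, if $1<i<\infty$.

This list is nonempty and does not depend on $t$.

Let $H_1,H_2,\dots$ be the conjectures of a deterministic learner who always receives this list. On $\mathfrak G_t$, the learner makes these same conjectures up to the first $j$ with $i(H_j)=t$, and does not succeed earlier. So it succeeds within $r$ rounds for at most $r$ values of $t$. It thus needs $N$ rounds for some $t$, and at least $(N+1)/2$ rounds on average over $t$. Averaging over the random choices gives the claim for randomized learners. ∎

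## IV. An Optimal Learner for Rational Safety Games

We first match Lemma 1 for arbitrary classes, and then turn to DFAs.

### A. The Union Learner

The *height* $h(\mathcal C)$ is the largest $N$ for which there is a chain $U_1\supsetneq\dots\supsetneq U_N$ in which each $U_i$ is a union of one or more concepts. Let
$$\mathcal C_s=\{C\in\mathcal C\mid s\in C\},\qquad h^*(\mathcal C)=\max_{s\in\Sigma^*}h(\mathcal C_s).$$

> **Algorithm 1: The union learner**
>
> 1. Conjecture $\emptyset$.
> 2. Until the answer is "yes", conjecture the union of all concepts that are consistent with every counterexample received.

**Theorem 1.** *Every finite class satisfies $h^*(\mathcal C)\le R(\mathcal C)\le h^*(\mathcal C)+1$, and Algorithm 1 achieves the upper bound. If all concepts share a word, then $R(\mathcal C)=h(\mathcal C)$. The lower bound also holds with the verbose teacher and, up to a factor of two, for randomized learners.*

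*Proof:* A counterexample to $\emptyset$ is a positive one, say $s$. From then on, all consistent concepts lie in $\mathcal C_s$, and they include a winning set. By Observation 1, each conjecture is consistent with all earlier counterexamples, so it differs from its predecessor. The set of consistent concepts only shrinks. Hence the conjectures of Step 2 form a strictly decreasing chain, and there are at most $h(\mathcal C_s)$ of them. If Step 1 is omitted, the same argument gives $R(\mathcal C)\le h(\mathcal C)$.

Conversely, let $U_1\supsetneq\dots\supsetneq U_N$ be a chain of unions of members of $\mathcal C_s$. Choose $x_i\in U_i\setminus U_{i+1}$ for $i<N$, and put $x_N=s$. Choose $C_i\in\mathcal C_s$ with $x_i\in C_i\subseteq U_i$. This is a staircase, so Lemma 1 gives the lower bounds. Finally, $h^*(\mathcal C)=h(\mathcal C)$ if all concepts share a word. ∎

### B. The Saturating SAT Learner

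The conjectures of Algorithm 1 can be huge. For DFAs, a small change to the SAT learner does almost as well.

> **Algorithm 2: The saturating SAT learner**
>
> Until the answer is "yes":
>
> 1. Compute a consistent DFA with the fewest states, as in [1].
> 2. Replace its set of final states by the largest set for which it is consistent.
> 3. Conjecture the resulting DFA.

The set in Step 2 exists by Observation 1, and it can be found in polynomial time. Start with all states. As long as a negative counterexample $u$ or an implication $(u,S)$ is violated, remove the state reached by $u$. By induction, no removed state belongs to any consistent set of final states.

To prove that Algorithm 2 is nearly optimal, we need long staircases in $\mathcal D_n$. A *component* is a strongly connected deterministic automaton with at least one transition, in which transitions may be missing and no states are initial or final. Its *path language* is the set of labels of its paths. Let $\mathcal X_m$ be the set of path languages of components with at most $m$ states. These are the languages of irreducible sofic shifts [17].

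**Observation 2.** *A path language $X$ is closed under factors, and for all $u,v\in X$ there is a word $w$ with $uwv\in X$. Consequently, if $X$ is contained in a finite union of path languages, it is contained in one of them.*

For the last statement, suppose that each of these languages misses a word of $X$. A word of $X$ having all those words as factors is then missed by the union.

**Lemma 2.** *The class $\mathcal D_{m+1}$ has a staircase of length $|\mathcal X_m|$.*

*Proof:* List $\mathcal X_m$ as $X_1,\dots,X_N$ so that $X_i\not\subseteq X_j$ for $i<j$. For $i<N$, Observation 2 gives a word $x_i\in X_i$ outside all later $X_j$. Put $x_N=\varepsilon$. In a component for $X_i$ with at most $m$ states, choose an initial state from which $x_i$ can be read, make all states final, and add a rejecting sink. The accepted language $C_i$ satisfies $\{\varepsilon,x_i\}\subseteq C_i\subseteq X_i$. ∎

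The next lemma is proved in the Appendix.

**Lemma 3.** *There is a constant $c$ such that $|\mathcal X_m|\ge T(m)/m^c$ for all large $m$.*

We can now determine the round complexity of DFAs.

**Theorem 2.** *If a game has a winning set in $\mathcal D_n$, Algorithm 2 terminates within $O(nT(n))$ rounds. Every learner needs at least $T(n)/n^{O(1)}$ rounds on some such game, even a randomized learner (in expectation) with the verbose teacher. In particular,*
$$R(\mathcal D_n)=\beta_k^n\,n^{(k-1)n+O(1)}.$$

*Proof:* Every conjecture of Algorithm 2 has at most $n$ states, and by minimality all of them are reachable. Suppose that a transition structure is conjectured twice. The later set of final states was already consistent in the earlier round, so it is contained in the earlier set. The inclusion is strict because the earlier conjecture has been refuted. Thus a structure with $j$ states is conjectured at most $j+1$ times, and the number of rounds is at most $\sum_{j\le n}(j+1)T(j)=O(nT(n))$.

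The lower bound follows from Lemmas 1 to 3 with $m=n-1$, together with (1). ∎

### C. The Cost of Not Saturating

Step 2 of Algorithm 2 cannot be dropped.

**Theorem 3.** *The largest number of rounds that the SAT learner can take on a game with a winning set in $\mathcal D_n$, over all teachers and all choices among smallest consistent DFAs, is $(2\beta_k)^n\,n^{(k-1)n+O(1)}$.*

*Proof:* No language is conjectured twice, which gives the upper bound $|\mathcal D_n|=O(2^nT(n))$. The lower bound takes three steps.

*(1) A large family of concepts.* Lemmas 1 and 2 and Theorem 2 give $|\mathcal X_m|=O(mT(m+1))$. By Lemma 3 and (1), there is therefore a constant $d$ such that $|\mathcal X_{n-d}|\le|\mathcal X_{n-1}|/2$ for large $n$. So for some $m$ with $n-d<m<n$, the set $\mathcal Y=\mathcal X_m\setminus\mathcal X_{m-1}$ has at least $T(n)/n^{O(1)}$ members.

For each $X\in\mathcal Y$, fix a component with $m$ states and an initial state. Take as final states any set that contains the initial state. The accepted language lies in $\mathcal D_{m+1}$, is infinite, contains $\varepsilon$, and has $X$ as its set of factors. Different choices give different languages. They form a family $\mathcal K$ of size $2^{m-1}|\mathcal Y|\ge2^nT(n)/n^{O(1)}$.

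*(2) Every infinite $H\in\mathcal D_m$ has infinitely many words outside $\bigcup\{C\in\mathcal K\mid C\subseteq H\}$.* Otherwise, $H$ is the union of a finite set and of languages $C_1,\dots,C_r\in\mathcal K$, with $r\ge1$. Let $X_1,\dots,X_r\in\mathcal Y$ be their sets of factors, numbered so that $X_1$ is maximal among them under inclusion.

Take a DFA for $H$ with at most $m$ states. Let $Y_1,\dots,Y_p$ be the path languages of its strongly connected components that contain a transition and are visited by an accepting run. Each $Y_j$ lies in $\mathcal X_{m-1}$, because a component consisting of the whole DFA has path language $\Sigma^*\in\mathcal X_1$.

For every nonempty $z\in X_1$, some word of $H$ has $m$ disjoint occurrences of $z$. Its run changes component at most $m-1$ times, so $z$ lies in some $Y_j$. By Observation 2, $X_1\subseteq Y_j$ for a single $j$. Conversely, every word of $Y_j$ is a factor of infinitely many words of $H$, and so lies in some $X_i$. Hence $Y_j\subseteq X_i$ for a single $i$. Maximality gives $X_1=Y_j\in\mathcal X_{m-1}$, contradicting $X_1\in\mathcal Y$.

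*(3) A long run.* Let the learner start with $\emptyset$ and receive the positive counterexample $\varepsilon$. Let $S_\varepsilon$ consist of one word of length at least $m$ from each member of $\mathcal K$. Call a member of $\mathcal K$ *alive* until it is conjectured. Our answers will keep all alive members consistent.

The learner conjectures languages in $\mathcal D_m$ as long as one is consistent. By (2), none of these belongs to $\mathcal K$. Afterwards, every alive member has a smallest consistent DFA, and we let the learner conjecture one that is minimal under inclusion. The last member $W$ receives "yes". Every earlier conjecture $H\neq\emptyset$ is answered as follows.

- If $H$ is finite, then $H\in\mathcal D_m$, so its words are shorter than $m$. It contains $\varepsilon$. Return the existential implication $(\varepsilon,S_\varepsilon)$.
- If $H$ is infinite, choose a nonempty word $u\in H$, not chosen before, such that no alive member containing $u$ is a subset of $H$. This is possible by (2) if $H\in\mathcal D_m$, and by minimality if $H\in\mathcal K$. Let $S_u$ consist of one word of $C\setminus H$ for each alive $C$ containing $u$. Return the existential implication $(u,S_u)$, or the negative counterexample $u$ if $S_u$ is empty.

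It remains to exhibit a game with these answers. Give Player 0 the word $\varepsilon$ and the chosen words $u$ with $S_u\ne\emptyset$, and let $S_u$ be their successor sets. Give Player 1 all other words, each with a loop. Let $I=\{\varepsilon\}$, and let the negative counterexamples be the only unsafe vertices. This game is rational, all answers are correct for it, and $W\in\mathcal D_n$ is a winning set. The run has at least $|\mathcal K|$ rounds. ∎

## V. Small Games and Bounded Branching

The games used so far are large, and Player 0 has many moves in them. We now examine how much these two features matter.

### A. Small Games

**Theorem 4.** *Every learner, even a randomized one, needs $n^{(k-1-o(1))n}$ rounds on some game of size $O(n^2)$ that has a length-preserving edge relation and a winning set in $\mathcal D_n$. This holds (1) with the verbose teacher, and (2) with the canonical teacher even if every vertex has exactly one successor.*

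*Proof:* Let $n$ be large, $m=n-2$, and $r=\lfloor n/\log n\rfloor$. List the pairs $(p,c)$ with $r\le p\le m-r$ and $c\in\Sigma\setminus\{a\}$ as $(p_1,c_1),\dots,(p_d,c_d)$. A *table* is a vector in $\{0,\dots,r-1\}^d$. The number of tables is $N=r^d=n^{(k-1-o(1))n}$.

For a table $\tau$, define a DFA $\mathcal A_\tau$ whose states are $\mathbb Z_m$, an accepting sink, and a rejecting sink. State $0$ is initial, and is the only final state in $\mathbb Z_m$. The letter $a$ adds one. Every other letter fixes $0$, sends $-1,\dots,-(r-1)$ to the accepting sink, and sends $1,\dots,r-1$ to the rejecting sink. Finally, $c_i$ sends $p_i$ to $\tau_i$. For a table $\sigma$, put
$$x_\sigma=\prod_{i=1}^d a^{p_i}\,c_i\,a^{m-\sigma_i}\,b^{1+\sigma_i}.$$

From state $0$, the word $a^{p_i}c_ia^{m-\sigma_i}$ leads to $\tau_i-\sigma_i$. So the $i$-th block returns to $0$ if $\tau_i=\sigma_i$, ends in the accepting sink if $\tau_i<\sigma_i$, and ends in the rejecting sink otherwise. Hence $\mathcal A_\tau$ accepts $x_\sigma$ exactly if $\tau\le\sigma$ lexicographically. Numbering the tables in this order gives a staircase in $\mathcal D_n$ in which $x_i\in C_j$ exactly if $i\ge j$.

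The words $x_1,\dots,x_N$ increase lexicographically. They have the same length, which is $O(n^2)$, and the same block boundaries. An automaton that stores the current position and constantly many bits can recognize them, compare two of them, and compare one with $x_t$ or $x_1$. So $\mathfrak G_t$ has size $O(n^2)$, and Lemma 1 proves (1).

For (2), keep the loops, and of the other edges keep only those from $x_i$ to $x_{i-1}$ with $i\notin\{1,t\}$. The predecessor of a table is obtained by decreasing its last nonzero entry by one and setting all later entries to $r-1$. This too can be checked with the position and constantly many bits, so the size remains $O(n^2)$. The concept $C_t$ is still winning.

Now let $H$ be a conjecture with $i(H)\ne t$. The canonical teacher returns $x_N$ if $x_N\notin H$, and otherwise the counterexample at $x_{i(H)}$. This answer does not depend on $t$, so the counting argument of Lemma 1 applies. ∎

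### B. A Learner for the Verbose Teacher

Combining the two relaxations of Theorem 4 removes the obstacle. Only the branching of Player 0 has to be bounded.

**Theorem 5.** *Let $\Delta\ge1$, and consider games with a winning set in $\mathcal C$ in which every vertex of Player 0 has at most $\Delta$ successors. With the verbose teacher, some randomized learner succeeds in $O(\Delta\log(2|\mathcal C|))$ expected rounds. For $\mathcal C=\mathcal D_n$, this is $O(\Delta n\log n)$. Every learner needs at least $\min\{\Delta,h^*(\mathcal C)\}/2$ expected rounds on some such game.*

*Proof:* The learner first conjectures $\emptyset$ and $\Sigma^*$, which reveals $I$ and $F$. Call two words equivalent if they belong to the same concepts. There are finitely many equivalence classes, and each is regular. A *probe* is a random union of these classes, each included independently with probability $1/(\Delta+1)$. In each *phase*, the learner conjectures $\lceil e(\Delta+1)\ln(2|\mathcal C|)\rceil$ independent probes, followed by a concept that is consistent with all answers.

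Let $C$ be a concept with $I\subseteq C\subseteq F$ that is not winning, and let $(u,E(u))$ be an implication that it violates. If $u\in V_0$, put $S=E(u)$. Otherwise, let $S$ consist of one successor of $u$ outside $C$. Then $|S|\le\Delta$, and no word of $S$ is equivalent to $u$. So a probe contains $u$ and avoids $S$ with probability at least
$$\frac1{\Delta+1}\Bigl(1-\frac1{\Delta+1}\Bigr)^{\Delta}\ge\frac1{e(\Delta+1)}.$$
In that event, the answer includes $(u,E(u))$, which refutes $C$. By the union bound, the probes of one phase refute all non-winning concepts with probability at least $1/2$. The expected number of phases is therefore at most two.

For the lower bound, apply Lemma 1 to the last $\min\{\Delta,h^*(\mathcal C)\}$ steps of the staircase from Theorem 1. ∎

Theorem 5 bounds only the number of rounds. Its probes may be large DFAs, and finding a consistent concept may be expensive.

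## VI. Conclusion

We determined the round complexity of learning winning sets, up to one round for every finite class, and in closed form up to a polynomial factor for DFAs. The exact degree of that polynomial remains open. The analysis suggests two changes to the method of [1]: maximize the final states of each conjecture, and let the teacher report all counterexamples when the system has few moves. We have proved worst-case guarantees for these changes, but have not evaluated them experimentally.

## Appendix: Counting Path Languages

We prove Lemma 3. The idea is to take a random strongly connected transition structure and insert constantly many states with missing transitions. We show that the resulting path language determines the structure up to polynomially many possibilities.

### A. Random Strongly Connected Structures

The first lemma goes back to Korshunov [12]. We include a short proof.

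**Lemma 4.** *The fraction of the $T(m)$ transition structures that are strongly connected is bounded below by a positive constant.*

*Proof:* Number the states $0,\dots,m-1$ in the order in which a depth-first search from the initial state discovers them, and condition on the search tree. The targets of the non-tree transitions are then independent. Each is uniform among the states discovered before that transition is examined.

Let $j\ge1$, and let the subtree of $j$ consist of the states $j,\dots,j+s-1$. Let $B_j$ be the event that some transition from this subtree has a target below $j$. The subtree is the source of $ks-(s-1)\ge s+1$ non-tree transitions. Each has at most $j+s$ possible targets, among them $0,\dots,j-1$. Hence
$$1-\Pr(B_j)\le(1+j/s)^{-(s+1)}\le(1+j+j^2/2)^{-1}.$$

If all $B_j$ occur, every state reaches state $0$. These events are decreasing in the targets, and decreasing events of independent variables are positively correlated [18]. So all of them occur with probability at least $\prod_{j\ge1}\bigl(1-(1+j+j^2/2)^{-1}\bigr)>0$. ∎

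From now on, $\mathcal A$ is a uniformly random strongly connected transition function $Q\times\Sigma\to Q$ on $Q=\{1,\dots,m\}$. We write $qc$ for the $c$-successor of $q$. By Lemma 4 and (1), the number of such functions is $\Theta((m-1)!\,T(m))$. They form a constant fraction of the $m!{kn\brace n}\big|_{n=m}$ surjections $Q\times\Sigma\to Q$.

**Lemma 5.** *There is a constant $K$ such that any $j$ distinct transitions of $\mathcal A$ have prescribed targets with probability at most $K(e/m)^j$.*

*Proof:* It suffices to prove the bound with $K=1$ for a uniformly random surjection. The number of surjections that extend the prescription depends only on the number of distinct prescribed targets, and is nondecreasing in that number.

For $j\le m$, we may thus assume that the targets are distinct. There are $m(m-1)\cdots(m-j+1)\ge(m/e)^j$ such prescriptions, and they are mutually exclusive and equally likely. For $j>m$, note that a random map is surjective with probability at least $m!/m^m\ge e^{-m}$. The probability in question is then at most $e^mm^{-j}\le(e/m)^j$. ∎

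### B. Congruences

A *congruence* is a partition of $Q$ such that every letter maps each class into a class. The *defect* of a partition is the number of states minus the number of classes.

**Lemma 6.** *There are constants $\gamma>0$ and $D$ such that, for large $m$, the following hold together with probability at least $1/2$:*

1. *every state has at most $\log m$ incoming transitions;*
2. *every congruence whose classes have at most four states has defect less than $D$;*
3. *every congruence with a class of at least five states has a class of more than $\gamma m$ states.*

*Proof:* With $j=\lceil\log m\rceil$, Statement 1 fails with probability at most $m\binom{km}{j}K(e/m)^j\le Km(ke)^j/j!=o(1)$.

For Statement 2, a partition of defect $d$ is determined by a forest with $d$ edges, so there are at most $m^{2d}/d!$ such partitions. Fix one whose classes have at most four states. Its non-singleton classes cover $z\le2d$ states, and there are $z-d$ of them. There are at most $(m^{z-d}4^d)^2$ ways to choose the $a$- and $b$-transitions of these states compatibly with the partition. By Lemma 5, the partition is a congruence with probability at most $K(16e^4)^dm^{-2d}$. We choose $D$ so that $\sum_{d\ge D}K(16e^4)^d/d!\le1/4$.

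It remains to show that Statement 3 fails with probability $o(1)$ for $\gamma=(8e^2)^{-6}$. Given a set $Z_0$ of five states, we explore $\mathcal A$ while maintaining a partition of $Q$ into *blocks*. Initially, $Z_0$ is the only non-singleton block. A block is *large* if it has at least three states. To *process* a state $v$ means to reveal $va$ and then $vb$. As long as some large block contains an unprocessed state, we select such a block $B$ and do the following, making all choices by a fixed rule.

- If $B$ has no processed state, process one of its states. This state is a *leader* and founds a new *family*.
- Choose a processed state $u\in B$. Process the unprocessed states $v$ that $B$ had when it was selected, and add them to the family of $u$. After revealing $vc$, for $c\in\{a,b\}$, perform a *test*, which merges the blocks of $vc$ and $uc$. The test is *idle* if these blocks are already equal.

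The partition always refines every congruence that has $Z_0$ within one class. So if Statement 3 fails, some exploration never has a block of more than $\gamma m$ states.

Suppose that an exploration ends with $\ell$ leaders and a set $Z$ of $s$ processed states. Then $Z$ is the union of the large blocks. Every family has at least three members, and the first has at least five, so $s\ge3\ell+2$. After each iteration, the image $\Phi c$ of a family $\Phi$ under a letter $c\in\{a,b\}$ lies within one block. We make two observations.

*(i) At least $s/6$ tests are idle.* There are $2(s-\ell)\ge4s/3$ tests. Fewer than $s$ non-idle tests take place within the final large blocks, and exactly one takes place within each final block of size two. A block of the latter kind contains an image $\Phi c$. At least two tests belong to $(\Phi,c)$, so an idle test also takes place within that block. If $y$ tests are idle, we obtain $4s/3\le s+2y$.

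*(ii) $|Z\cup Za\cup Zb|<2s$.* Each leader other than the first is chosen in a block that was formed by tests and has no processed state. This block contains an image $\Phi c$. From then on, that image shares its block with a processed state, so different leaders give different pairs $(\Phi,c)$. Hence at most $2\ell-(\ell-1)=\ell+1$ images end in blocks that are not large. Therefore $|Z\cup Za\cup Zb|\le s+2(\ell+1)<2s$.

By (ii), an exploration exhibits $2s$ transitions among at most $2s-1$ states. For $s\le72$, there are $O(m^{2s-1})$ such configurations. By Lemma 5, the probability that one of them occurs is $O(1/m)$.

Now let $s>72$, and consider explorations whose blocks have at most $\gamma m$ states. An exploration is determined by $Z_0$ and the sequence of the $2s$ revealed targets. There are at most $2^{2s}$ choices for the positions of the idle tests. Given the earlier targets, the target in an idle test has at most $\min\{s,\gamma m\}$ possible values. By (i) and Lemma 5, such an exploration exists with probability at most
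$$m^5\,2^{2s}\,m^{2s}\min\{s/m,\gamma\}^{s/6}\,K(e/m)^{2s}=Km^5\bigl(4e^2\min\{s/m,\gamma\}^{1/6}\bigr)^s.$$
This is at most $Km^5(4e^2m^{-1/12})^s$ for $s\le\sqrt m$, and at most $Km^52^{-s}$ for $s>\sqrt m$. The sum over $s>72$ is $o(1)$. ∎

We call $\mathcal A$ *typical* if it satisfies the three statements of Lemma 6.

**Lemma 7.** *There is a constant $J$ such that, for large $m$, every typical $\mathcal A$ has a set $M$ of at most $J$ states with the following property: every congruence in which the states of $M$ form singleton classes has defect less than $D$.*

*Proof:* For each set $Z$ of five states, the finest congruence with $Z$ inside one class has a class $B(Z)$ of more than $\gamma m$ states. Form $M$ by drawing $J$ states independently and uniformly. The expected number of sets $Z$ with $B(Z)\cap M=\emptyset$ is at most $(1-\gamma)^J\binom m5$. For a suitable constant $J$ and large $m$, this is less than $\binom{\lceil\gamma m\rceil}5$. Fix a set $M$ for which the number is at most its expectation.

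Consider a congruence in which the states of $M$ are singletons. If $Z$ lies within a class, then so does $B(Z)$, which therefore avoids $M$. Hence no class has more than $\gamma m$ states. Statements 3 and 2 of Lemma 6 now bound the defect. ∎

### C. Proof of Lemma 3

Call two states of a component *equivalent* if the same words can be read from them. We use Fischer's theorem [17, Section 3.3]: the component obtained by merging equivalent states is determined, up to isomorphism, by the path language.

Let $\mathcal A$ be typical, and let $M=\{q_1,q_2,\dots\}$ be as in Lemma 7. Subdivide the $a$-transition of each $q_i$ by $i$ new states, each of which has only an $a$-transition. The result is a component $\mathcal A'$ with at most $m+J^2$ states. It determines $\mathcal A$ up to isomorphism, because the new states are exactly those with missing transitions.

From an old state, the least $i\ge0$ such that $a^{i+1}b$ can be read is $i$ for the state $q_i$, and $0$ for states outside $M$. So no state of $M$ is equivalent to another old state. The transitions of the other old states are unchanged. Consequently, equivalence restricted to $Q$ is a congruence of $\mathcal A$ in which the states of $M$ are singletons. By Lemma 7, equivalence on all of $\mathcal A'$ has defect less than $D'=D+J^2$.

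We now bound the number of components $\mathcal A'$, up to isomorphism, that have a given path language. The merged component is fixed by Fischer's theorem. There are at most $(m+J^2+1)^{D'}$ ways to specify how many states each of its states represents. All transitions into singleton classes are then determined. The other classes have at most $2D'$ states in total. By Statement 1 of Lemma 6, at most $2D'\log m$ transitions enter them, and each has at most $2D'$ possible targets. Altogether there are $m^{O(1)}$ possibilities.

There are $\Omega((m-1)!\,T(m))$ typical transition functions, and hence $\Omega(T(m)/m)$ up to isomorphism. It follows that $|\mathcal X_{m+J^2}|\ge T(m)/m^{O(1)}$. Since $T(m+J^2)\le m^{O(1)}T(m)$ by (1), this proves Lemma 3. ∎
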